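# A single Lyapunov identity for distributed transformed primal-dual resource allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the two convergence theorems of Kia, Wei and Chen for the distributed transformed primal-dual algorithm. As in their work, the graph is undirected and connected, the local costs are convex with locally Lipschitz gradients, a minimizer exists, and the integrator states start at zero. We exhibit one Lyapunov function, with no parameter to tune, whose dissipation contains the squared residuals of all the optimality conditions. Convergence to a single primal-dual solution then follows from a subsequence argument. If the local costs are also strongly convex, the function is bounded by a multiple of its own dissipation. This gives exponential convergence, with constants that are uniform over bounded sets of initial conditions. No invariance principle or semistability theorem is needed.**

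## I. Introduction

Many decision problems over networks, such as economic dispatch, ask a group of agents to share a demand at least total cost while talking only to their neighbors. In the cluster-based version, agent $i\in\{1,\dots,N\}$ manages $n^i\ge1$ subagents, and the group solves

$$
\min_{\mathbf x}\ f(\mathbf x)=\sum_{i=1}^N\sum_{l=1}^{n^i}f^i_l(x^i_l)
\quad\text{subject to}\quad \sum_{i=1}^N\sum_{l=1}^{n^i}x^i_l=\mathsf b. \tag{1}
$$

Kia, Wei and Chen [1] solve (1) by a distributed transformed primal-dual (D-TPD) algorithm, built on the centralized flow of [2]. For a connected undirected graph and locally Lipschitz gradients, they show convergence to a minimizer when the costs are convex and a minimizer exists [1, Theorem 4.1]. They show exponential convergence when the costs are strongly convex [1, Theorem 4.2]. The first proof combines a spectral change of variables, LaSalle's principle and a semistability theorem. The second adds another Lyapunov function with a small weight and absorbs the resulting cross terms. We know of no other proof written for this algorithm.

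Similar tools appear in the literature on primal-dual flows, which goes back to [3]. For augmented Lagrangian flows with convex costs, [4, Theorem 3.4] proves convergence from the squared distance to a saddle point and an invariant set argument. For strongly convex costs with globally Lipschitz gradients, [5] and [6] obtain exponential rates from quadratic functions with tuned cross terms. Weaker forms of strong convexity are treated in [7] and [8]. A strict Lyapunov function for saddle-point dynamics with a strongly convex cost is given in [9].

In this paper we derive both theorems of [1], under the same hypotheses, from one identity obtained by adding three one-line derivatives. The ingredients are known. Our Lyapunov function is the first function of [1] plus the classical squared distance to a saddle point, measured with a shifted multiplier. That shift appears in [6], and a time-dependent form of it appears in [10]. Restarting a Lyapunov argument at a cluster point is Opial's device [11], also used in [4]. Our contribution is the observation that the plain sum of these two functions is a strict Lyapunov function, and that it settles both cases.

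## II. Notation and Preliminaries

Bold letters are vectors or matrices, $\mathbf 1$ is an all-ones vector of the appropriate size, and $\|\cdot\|$ is the Euclidean or induced norm. We put $\bar N=\sum_i n^i$ and

$$
\boldsymbol\Gamma=\operatorname{Diag}(\mathbf 1_{n^1}^\top,\dots,\mathbf 1_{n^N}^\top)\in\mathbb R^{N\times\bar N}.
$$

Then $\boldsymbol\Gamma^\top\mathbf 1=\mathbf 1$. Since every $n^i\geq1$, we also have $\|\boldsymbol\Gamma^\top\boldsymbol\eta\|\ge\|\boldsymbol\eta\|$ for all $\boldsymbol\eta\in\mathbb R^N$.

The Laplacian $\mathbf L$ of a connected undirected graph with weights $a_{ij}$ is symmetric and positive semidefinite, and its kernel is spanned by $\mathbf 1$. Its pseudoinverse $\mathbf L^\dagger$ is therefore symmetric and positive semidefinite, with $\mathbf L^\dagger\mathbf L=\mathbf I-\frac1N\mathbf 1\mathbf 1^\top$.

## III. Problem Statement

The hypotheses are those of [1].

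*Assumption 1:* The agents communicate over a connected undirected graph.

*Assumption 2:* Every $f^i_l:\mathbb R\to\mathbb R$ is convex and differentiable with a locally Lipschitz derivative, and the minimum in (1) is attained.

The Karush-Kuhn-Tucker (KKT) set of (1) is

$$
\mathcal K=\{(\mathbf x^\star,y^\star)\in\mathbb R^{\bar N}\times\mathbb R \mid \nabla f(\mathbf x^\star)+y^\star\mathbf 1=\mathbf 0,\ \ \mathbf 1^\top\mathbf x^\star=\mathsf b\}.
$$

At a minimizer, $\nabla f$ is normal to the feasible hyperplane, so $\mathcal K$ is nonempty. Conversely, if $(\mathbf x^\star,y^\star)\in\mathcal K$ and $\mathbf x$ is feasible, then $f(\mathbf x)\ge f(\mathbf x^\star)-y^\star\mathbf 1^\top(\mathbf x-\mathbf x^\star)=f(\mathbf x^\star)$, so $\mathbf x^\star$ is a minimizer. For strongly convex costs the minimizer is unique, and it determines $y^\star$.

## IV. Convergence of the Distributed Algorithm

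Given any $\bar{\mathsf b}^i$ with $\sum_i\bar{\mathsf b}^i=\mathsf b$, the D-TPD algorithm of [1] is

$$
\begin{aligned}
\dot x^i_l&=-\nabla f^i_l(x^i_l)-y^i,\\
\dot v^i&=\sum\nolimits_{j}a_{ij}(y^i-y^j),\\
\dot y^i&=\sum\nolimits_{l}x^i_l-\bar{\mathsf b}^i-v^i-\sum\nolimits_{l}\big(\nabla f^i_l(x^i_l)+y^i\big)-\sum\nolimits_{j}a_{ij}(y^i-y^j),
\end{aligned}\tag{2}
$$

with $\mathbf x(0)$ and $\mathbf y(0)$ arbitrary and $\mathbf v(0)=\mathbf 0$. Introduce the stationarity and demand residuals

$$
\mathbf p=\nabla f(\mathbf x)+\boldsymbol\Gamma^\top\mathbf y,\qquad
\mathbf r=\boldsymbol\Gamma\mathbf x-\bar{\mathbf b}-\mathbf v .
$$

In aggregate form, (2) is

$$
\dot{\mathbf x}=-\mathbf p,\qquad \dot{\mathbf v}=\mathbf L\mathbf y,\qquad
\dot{\mathbf y}=\mathbf r-\boldsymbol\Gamma\mathbf p-\mathbf L\mathbf y=\mathbf r+\dot{\mathbf r}. \tag{3}
$$

In particular, $\mathbf 1^\top\mathbf v(t)=0$ for all $t$. Write $\mathbf z=(\mathbf x,\mathbf y,\mathbf v)$ and

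$$
\mathcal Z=\{(\mathbf x^\star,\ y^\star\mathbf 1,\ \boldsymbol\Gamma\mathbf x^\star-\bar{\mathbf b})\mid(\mathbf x^\star,y^\star)\in\mathcal K\}.
$$

Fix any $\mathbf z^\star\in\mathcal Z$, and set $(\boldsymbol\chi,\boldsymbol\eta,\boldsymbol\nu)=\mathbf z-\mathbf z^\star$ and $\mathbf g=\nabla f(\mathbf x)-\nabla f(\mathbf x^\star)$. The KKT conditions give

$$
\mathbf p=\mathbf g+\boldsymbol\Gamma^\top\boldsymbol\eta,\qquad
\mathbf r=\boldsymbol\Gamma\boldsymbol\chi-\boldsymbol\nu,\qquad
\mathbf 1^\top\boldsymbol\nu=0. \tag{4}
$$

Let $B=f(\mathbf x)-f(\mathbf x^\star)-\nabla f(\mathbf x^\star)^\top\boldsymbol\chi$. The tangent inequalities at $\mathbf x^\star$ and at $\mathbf x$ give $0\le B\le\boldsymbol\chi^\top\mathbf g$. Hence every term is nonnegative in the two functions

$$
V=\Big(B+\tfrac12\|\boldsymbol\eta\|^2\Big)+\Big(\|\boldsymbol\chi\|^2+\boldsymbol\nu^\top\mathbf L^\dagger\boldsymbol\nu\Big)+\tfrac12\|\boldsymbol\eta-\mathbf r\|^2, \tag{5}
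$$

$$
W=\|\mathbf p\|^2+\|\mathbf r\|^2+\mathbf y^\top\mathbf L\mathbf y+2\boldsymbol\chi^\top\mathbf g. \tag{6}
$$

**Lemma 4.1 (Lyapunov identity):** *Under Assumptions 1 and 2, for every $\mathbf z^\star\in\mathcal Z$, the solutions of (2) with $\mathbf v(0)=\mathbf 0$ satisfy $\dot V=-W$.*

*Proof:* Differentiate the three parts of (5) using (3) and (4). Since $\mathbf L\mathbf y=\mathbf L\boldsymbol\eta$ and $\boldsymbol\nu^\top\mathbf L^\dagger\mathbf L=\boldsymbol\nu^\top$,

$$
\begin{aligned}
\tfrac{d}{dt}\big(B+\tfrac12\|\boldsymbol\eta\|^2\big)
&=-\mathbf g^\top\mathbf p+\boldsymbol\eta^\top(\mathbf r-\boldsymbol\Gamma\mathbf p-\mathbf L\mathbf y)
&&=\boldsymbol\eta^\top\mathbf r-\|\mathbf p\|^2-\mathbf y^\top\mathbf L\mathbf y,\\
\tfrac{d}{dt}\big(\|\boldsymbol\chi\|^2+\boldsymbol\nu^\top\mathbf L^\dagger\boldsymbol\nu\big)
&=-2\boldsymbol\chi^\top(\mathbf g+\boldsymbol\Gamma^\top\boldsymbol\eta)+2\boldsymbol\nu^\top\boldsymbol\eta
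&&=-2\boldsymbol\eta^\top\mathbf r-2\boldsymbol\chi^\top\mathbf g,\\
\tfrac{d}{dt}\,\tfrac12\|\boldsymbol\eta-\mathbf r\|^2
&=(\boldsymbol\eta-\mathbf r)^\top\mathbf r
&&=\boldsymbol\eta^\top\mathbf r-\|\mathbf r\|^2.
\end{aligned}
$$

On adding, the terms $\boldsymbol\eta^\top\mathbf r$ cancel. ∎

By (5), each of $\boldsymbol\chi$, $\boldsymbol\eta$ and $\boldsymbol\eta-\mathbf r$ has squared norm at most $2V$. As $\boldsymbol\nu=\boldsymbol\Gamma\boldsymbol\chi-\mathbf r$ is a linear function of these vectors,

$$
\|\mathbf z-\mathbf z^\star\|^2\le c\,V \tag{7}
$$

for a constant $c$ that depends only on $\boldsymbol\Gamma$. The vector field is locally Lipschitz and $V$ is nonincreasing. So the solution is unique, bounded, and defined for all $t\ge0$.

**Theorem 4.1 (Convex costs):** *Under Assumptions 1 and 2, every solution of (2) with $\mathbf v(0)=\mathbf 0$ converges to a point of $\mathcal Z$. In particular, there is $(\mathbf x^\star,y^\star)\in\mathcal K$ such that $(x^i_l(t),y^i(t))\to(x^{i\star}_l,y^\star)$ for all $i$ and $l$.*

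*Proof:* Lemma 4.1 gives $\int_0^\infty W\,dt\le V(\mathbf z(0))$, so $W(\mathbf z(t_k))\to0$ for some $t_k\to\infty$. By boundedness we may assume that $\mathbf z(t_k)$ converges to a point $\mathbf z^\infty$. By continuity, at this point

$$
\mathbf y^\top\mathbf L\mathbf y=0,\qquad \mathbf p=\mathbf 0,\qquad \mathbf r=\mathbf 0,\qquad \mathbf 1^\top\mathbf v=0 .
$$

The first equation makes $\mathbf y$ a multiple of $\mathbf 1$, and the second is then the stationarity condition in $\mathcal K$. The last two give $\mathbf v=\boldsymbol\Gamma\mathbf x-\bar{\mathbf b}$ and $\mathbf 1^\top\mathbf x=\mathsf b$. Thus $\mathbf z^\infty\in\mathcal Z$.

Now form $V$ with $\mathbf z^\star=\mathbf z^\infty$. It is nonincreasing and tends to $V(\mathbf z^\infty)=0$ along $t_k$, so it tends to $0$. By (7), $\mathbf z(t)\to\mathbf z^\infty$. ∎

With strong convexity, the same identity gives a rate.

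**Theorem 4.2 (Strongly convex costs):** *Suppose that Assumptions 1 and 2 hold and that every $f^i_l$ is strongly convex, so that $\mathcal Z=\{\mathbf z^\star\}$. For each $R>0$ there are $M,\alpha>0$ such that every solution of (2) with $\mathbf v(0)=\mathbf 0$ and $\|\mathbf z(0)-\mathbf z^\star\|\le R$ satisfies*

$$
\|\mathbf z(t)-\mathbf z^\star\|\le Me^{-\alpha t}\,\|\mathbf z(0)-\mathbf z^\star\|,\qquad t\ge0 .
$$

*Proof:* Since $V$ is continuous and nonincreasing, (7) keeps all these solutions in one closed ball about $\mathbf z^\star$. Let $\ell$ be a Lipschitz constant of $\nabla f$ on that ball. Then $\|\mathbf g\|\le\ell\|\boldsymbol\chi\|$, and by (4),

$$
B\le\ell\|\boldsymbol\chi\|^2,\qquad
\|\boldsymbol\eta\|\le\|\boldsymbol\Gamma^\top\boldsymbol\eta\|\le\|\mathbf p\|+\ell\|\boldsymbol\chi\|,\qquad
\|\boldsymbol\nu\|\le\|\boldsymbol\Gamma\|\|\boldsymbol\chi\|+\|\mathbf r\| .
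$$

Substituting in (5) gives

$$
V\le C\big(\|\boldsymbol\chi\|^2+\|\mathbf p\|^2+\|\mathbf r\|^2\big),
$$

for instance with $C=3+\ell+3\ell^2+2\|\mathbf L^\dagger\|\|\boldsymbol\Gamma\|^2$. If $m>0$ is the smallest strong convexity constant, then $\boldsymbol\chi^\top\mathbf g\ge m\|\boldsymbol\chi\|^2$, so (6) gives

$$
W\ge\min\{1,2m\}\big(\|\boldsymbol\chi\|^2+\|\mathbf p\|^2+\|\mathbf r\|^2\big).
$$

Hence $\dot V\le-2\alpha V$ with $\alpha=\min\{1,2m\}/(2C)$, and (7) yields $\|\mathbf z(t)-\mathbf z^\star\|^2\le c\,e^{-2\alpha t}V(\mathbf z(0))$. Finally, $V(\mathbf z(0))$ is at most a constant times $\|\mathbf z(0)-\mathbf z^\star\|^2$, because $B\le\ell\|\boldsymbol\chi\|^2$ and $V-B$ is a quadratic form in $\mathbf z-\mathbf z^\star$. ∎

As in the proof in [1], the constants depend on the initial condition through the local Lipschitz constant.

## V. Relation to Earlier Lyapunov Functions

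This section explains where (5) comes from and is not needed for the proofs. We have $V=V_c+V_a$, where

$$
V_c=B+\tfrac12\big(\|\boldsymbol\chi\|^2+\boldsymbol\nu^\top\mathbf L^\dagger\boldsymbol\nu+\|\boldsymbol\eta\|^2\big),\qquad
V_a=\tfrac12\big(\|\boldsymbol\chi\|^2+\boldsymbol\nu^\top\mathbf L^\dagger\boldsymbol\nu+\|\boldsymbol\eta-\mathbf r\|^2\big).
$$

The function $V_c$ is that of [1, Eq. (12)], written without spectral coordinates. To identify $V_a$, put $\mathbf u=(\mathbf L^\dagger)^{1/2}\mathbf v$ and $\mathbf s=\mathbf y-\mathbf r$. Then (3) is gradient descent in $(\mathbf x,\mathbf u)$ and ascent in $\mathbf s$ for the augmented Lagrangian

$$
f(\mathbf x)+\mathbf s^\top\mathbf r+\tfrac12\|\mathbf r\|^2,\qquad \mathbf r=\boldsymbol\Gamma\mathbf x-\mathbf L^{1/2}\mathbf u-\bar{\mathbf b}.
$$

In these coordinates $V_a$ is half the squared distance to a saddle point, the function used in [4]. The computation in Lemma 4.1 gives

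$$
\dot V_c=-\|\mathbf p\|^2-\mathbf y^\top\mathbf L\mathbf y-\boldsymbol\chi^\top\mathbf g,\qquad
\dot V_a=-\|\mathbf r\|^2-\boldsymbol\chi^\top\mathbf g .
$$

The first derivative misses the demand residual, and the second misses stationarity and consensus. This is why [1] and [4] turn to invariant sets. The sum contains all three residuals and no cross term, so it needs neither an invariance argument nor a small weight.

## VI. Conclusions

Under Assumptions 1 and 2 and with $\mathbf v(0)=\mathbf 0$, both convergence theorems for the D-TPD algorithm follow from $\dot V=-W$. For convex costs, integrability of $W$ produces a cluster point satisfying the KKT conditions, and monotonicity of $V$ makes it the limit. For strongly convex costs, $W$ dominates a multiple of $V$ on bounded sets, which gives exponential convergence.

## References

[1] S. S. Kia, J. Wei, and L. Chen, "Distributed optimal resource allocation using transformed primal-dual method," in *American Control Conference*, (San Diego, CA), 2023. doi:10.23919/ACC55779.2023.10156601.

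[2] L. Chen and J. Wei, "Transformed primal-dual methods for nonlinear saddle point systems," *Journal of Numerical Mathematics*, 2023. arXiv:2208.02444.

[3] K. J. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Nonlinear Programming*. Stanford University Press, 1958.

[4] K. Liu, M. Chen, S. Xiong, Y. Xia, and Z. Sun, "Equilibrium bias and convergence in augmented primal-dual dynamics with sampled constraints," arXiv:2609.13925, 2026.

[5] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Systems Letters*, vol. 3, no. 1, pp. 43–48, 2019.

[6] V. Centorrino, R. Hoteit, E. C. Balta, and J. Lygeros, "A unified control-theoretic framework for saddle-point dynamics in constrained optimization," arXiv:2604.09252, 2026.

[7] I. K. Ozaslan, P. Patrinos, and M. R. Jovanović, "Stability of primal-dual gradient flow dynamics for multi-block convex optimization problems," arXiv:2408.15969, 2024.

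[8] M. Li and M. Nagahara, "Exponential convergence of augmented primal-dual gradient algorithms for partially strongly convex functions," arXiv:2410.02192, 2024.

[9] A. Cherukuri, E. Mallada, S. Low, and J. Cortés, "The role of convexity on saddle-point dynamics: Lyapunov function and robustness," arXiv:1608.08586, 2016.

[10] H. Luo, "A primal-dual flow for affine constrained convex optimization," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 28, art. 33, 2022.

[11] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society*, vol. 73, pp. 591–597, 1967.
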